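\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Pivotal Messages and\\ Random Zero-Error List Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Noorzad, Effros, Langberg, and Kostina gave a sufficient condition and a
necessary condition for a codebook of independent, identically distributed
codewords to be, with probability tending to one, a zero-error code of fixed
list size $L$ for a discrete memoryless channel. They obtained the necessary
condition from a second moment calculation. This paper replaces that
calculation by one observation: if a codebook fails, then at most $L+1$ of its
messages are such that deleting that message alone repairs it. The resulting
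proof is short and self-contained, and it enumerates no pairs of message sets.
Like the original proof, it assumes that there are more than $L$ messages, and
it lets the index in the necessary condition depend on the blocklength.
Examples show that neither qualification can be dropped.
\end{abstract}

\section{Introduction}\label{sec:intro}

A codebook admits zero-error decoding with lists of size $L$ exactly when no
channel output can arise from $L+1$ different messages. If the codewords are
drawn independently from a common distribution, the union bound shows that a
small enough codebook has this property with high probability. The converse
takes more work, since two sets of $L+1$ messages may overlap, and the events
that they cause a failure are then correlated.

The main theorem of Noorzad, Effros, Langberg, and Kostina
\cite[Theorem~4]{NELK} contains such a converse for every channel and every
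codeword distribution. Their proof computes the correlations. It introduces
the number $Z$ of offending message sets, expands $Z^2$ over pairs of sets,
evaluates the joint probability and the number of pairs for each size of
overlap, and estimates the resulting ratios of factorials.

We prove the theorem, stated below as Theorem~\ref{thm:main}, without any of
these steps. Call a message of a failing codebook \emph{pivotal} if deleting
it repairs the codebook. There are at most $L+1$ pivotal messages, so by
symmetry, prescribed messages are rarely pivotal. On the other hand, if we
delete messages from $\{1,\dots,L+1\}$ for as long as the codebook continues
to fail, then those that survive are all pivotal. One use of the
Cauchy--Schwarz inequality turns these two facts into the converse.

\subsection{The Birthday Problem}

When the channel output equals the input, codewords play the role of
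birthdays, and a failure means that $L+1$ people share one. A person is then
pivotal if no such coincidence remains after that person leaves the room.
However many coincidences there are, and however they overlap, any one of them
involves all the pivotal people. This is why overlaps never have to be
examined. Corollary~\ref{cor:birthday} recovers the characterization in
\cite{NELK} of the birthday problem by R\'enyi entropy.

\subsection{Prior Works}

The problem, the quantities $I_{L+1}$ and $\theta^{(\ell)}_{L+1}$,
Theorem~\ref{thm:main}, and Corollary~\ref{cor:birthday} come from
\cite{NELK}.\footnote{All statement numbers and comments refer to the arXiv
version of \cite{NELK}. We have not compared the text of the 2021 journal
version.} The union bound for the direct part and the computation behind
Corollary~\ref{cor:birthday} are also taken from there. The only earlier proof
of the converse that we know is the second moment proof described above. Its
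binomial estimates can be shortened by accepting worse constants, as is usual
for small subgraphs of random graphs \cite[Chapter~3]{JLR}, but the expansion
over overlapping pairs remains.

The idea closest to ours is the minimum fragment of Park and Pham
\cite[Lemma~2.1]{ParkPham}, which builds on \cite{ALWZ,FKNP}. They observe
that a smallest set whose addition creates an edge of a hypergraph must lie
inside every edge so created. Steps 1 and 2 of our proof adapt this
observation to independent samples. We need neither their iteration nor their
theorem. Fragments and pivotal elements also occur together in recent work of
Ortega \cite{Ortega}, and the bound on the number of pivotal messages is an
instance of the fact that sensitivity is at most certificate size
\cite{Nisan}. What we add is that a single such step leads directly to the
quantities $\theta^{(\ell)}_{L+1}$.

Guruswami, Mosheiff, Resch, Silas, and Wootters \cite{GMRSW} show, by the
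second moment method, that the union bound gives the threshold rate of
uniformly random codes for suitably symmetric properties.
Corollary~\ref{cor:iid}, a by-product of our proof, is a statement of the same
kind for an arbitrary product distribution.

Section~\ref{sec:model} fixes the terminology, Section~\ref{sec:results}
states the results, and Section~\ref{sec:proofs} proves them.

\section{Confusable Inputs and Zero-Error List Codes}\label{sec:model}

Let $(\mathcal{X},W(y|x),\mathcal{Y})$ be a channel with finite alphabets.
Fix a list size $L\geq1$ and, throughout the paper, put
\begin{equation*}
  k:=L+1.
\end{equation*}
We write $[j]=\{1,\dots,j\}$, and logarithms are binary.

Inputs $x_1,\dots,x_k$, not necessarily distinct, are \emph{confusable} if
some output $y$ satisfies $W(y|x_i)>0$ for all $i$. In the language of
\cite{NELK}, this says that $\{x_1,\dots,x_k\}$ is not an edge of the
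distinguishability hypergraph $G(W)$.

A mapping $f\colon[M]\to\mathcal{X}$ is an $(M,L)$ \emph{zero-error list code}
if some decoder that outputs at most $L$ messages always includes the one that
was sent. On receiving $y$, such a decoder must list every $m$ with
$W(y|f(m))>0$, and listing these is enough. Hence $f$ is such a code if and
only if no $k$ distinct messages have confusable codewords.

An $(M,n,L)$ zero-error list code for $W$ is an $(M,L)$ zero-error list code
for the channel $W^n(y^n|x^n)=\prod_t W(y_t|x_t)$. Words are confusable for
$W^n$ exactly when their letters are confusable in every coordinate. The
hypergraph $G(W^n)$ is thus the co-normal power of $G(W)$, written $G^n(W)$.

\section{Random Zero-Error List Codes}\label{sec:results}

Let $G=G(W)$, and let $X_1,\dots,X_k$ be independent inputs with distribution
$P$. Let $C$ be the event that they are confusable. For $T\subseteq[k]$, write
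$X_T=(X_m)_{m\in T}$ and set
\begin{equation*}
  p:=\Pr(C),\qquad h_T:=\Pr(C\mid X_T).
\end{equation*}
Equal inputs are confusable, so $p>0$. By symmetry, $\E[h_T^2]$ depends only
on $|T|$. Define
\begin{equation}\label{eq:def}
  I_{L+1}(G,P):=\frac1L\log\frac1p,\qquad
  \theta^{(\ell)}_{L+1}(G,P):=\frac1L\log\frac{\E[h_{[\ell]}^2]}{p^2}
  \quad(\ell\in[k]).
\end{equation}
These are the quantities of \cite[Equations (5) and (6)]{NELK}, with the sums
written as expectations. Since $h_{[k]}=\mathbf{1}_C$, we have
$\theta^{(L+1)}_{L+1}=I_{L+1}$.

For each $n$, let $P_n$ be a distribution on $\mathcal{X}^n$, and let
$F_n\colon[M_n]\to\mathcal{X}^n$ have independent values with distribution
$P_n$. Put
\begin{equation*}
  \delta_n:=\Pr\{F_n\text{ is not an }(M_n,n,L)
  \text{ zero-error list code for }W\}.
\end{equation*}

\begin{thm}[{\cite[Theorem 4]{NELK}}]\label{thm:main}
For any channel $W$ and any sequence $(P_n)$, the condition
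\begin{equation}\label{eq:suff}
  \lim_{n\to\infty}M_n^{L+1}\,2^{-LI_{L+1}(G^n(W),P_n)}=0
\end{equation}
implies $\delta_n\to0$. Conversely, if $\delta_n\to0$ and $M_n>L$ for all
large $n$, then
\begin{equation}\label{eq:nec}
  \lim_{n\to\infty}\ \min_{\ell\in[L+1]}
  M_n^{\ell}\,2^{-L\theta^{(\ell)}_{L+1}(G^n(W),P_n)}=0.
\end{equation}
\end{thm}

This statement makes two points explicit. First, the assumption $M_n>L$ is
made in \cite{NELK} in a footnote to the proof. It is needed: if $M_n=1$ and
$P_n$ is a point mass, then $\delta_n=0$ while every term in \eqref{eq:nec}
equals one.

Second, the conclusion is worded in \cite{NELK} as convergence to zero for
some $\ell$. What the proof there establishes, through
\cite[Equation (26)]{NELK}, is \eqref{eq:nec}, in which $\ell$ may vary with
$n$. A single $\ell$ serves along a subsequence. A single $\ell$ also serves
along the whole sequence whenever each of the $L+1$ terms has a limit in
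$[0,\infty]$. In general, however, the reading with a fixed $\ell$ is false.

\begin{prop}\label{prop:index}
For $L=1$, there are a channel $W$ and sequences $(P_n)$ and $(M_n)$, with
$M_n\to\infty$ and $\delta_n\to0$, such that
$M_n^\ell\,2^{-\theta^{(\ell)}_2(G^n(W),P_n)}$ tends to zero neither for
$\ell=1$ nor for $\ell=2$.
\end{prop}

The two conditions of Theorem~\ref{thm:main} coincide when confusability is
described by a partition. This covers the complete multipartite hypergraphs
of \cite{NELK}, and with them the birthday problem.

\begin{cor}[{\cite[Corollaries 5 and 8]{NELK}}]\label{cor:birthday}
Suppose that for all large $n$, we have $M_n>L$ and the support of $P_n$
splits into classes such that $L+1$ words of the support are confusable
exactly when they lie in one class. Then $\delta_n\to0$ if and only if
\eqref{eq:suff} holds.
\end{cor}

For the identity channel, the classes are single words, and
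$I_{L+1}(G^n(W),P_n)=-\frac1L\log\sum_{x^n}P_n(x^n)^{L+1}$ is the R\'enyi
entropy of $P_n$ of order $L+1$.

For product distributions, the last step of our proof can use the law of large
numbers in place of the Cauchy--Schwarz inequality. This lowers the converse
bound $LI_{L+1}(G,P)$ of \cite[Corollary~7]{NELK} to the achievable rate.

\begin{cor}\label{cor:iid}
Let $P_n=P^n$ and $M_n=\lfloor2^{nR}\rfloor$ with $R\geq0$, and put
$R^*:=\frac{L}{L+1}I_{L+1}(G,P)$. Then $\delta_n\to0$ if $R<R^*$, and
$\delta_n\to1$ if $R>R^*$.
\end{cor}

\section{Proofs}\label{sec:proofs}

The first subsection contains the entire proof of Theorem~\ref{thm:main}. It
does not depend on the others.

\subsection{Proof of Theorem \ref{thm:main}}\label{subsec:main}

We bound the failure probability for one use of an arbitrary channel, and then
apply the bounds to $W^n$. Let the codewords $X_1,\dots,X_M$ be independent
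with distribution $P$. Call a set of messages \emph{bad} if it contains $k$
messages whose codewords are confusable. Put
\begin{equation*}
  \delta:=\Pr\{[M]\text{ is bad}\},\qquad
  a_\ell:=M^\ell\,2^{-L\theta^{(\ell)}_{L+1}(G,P)}
  =\frac{M^\ell p^2}{\E[h_{[\ell]}^2]},\qquad
  a:=\min_{\ell\in[k]}a_\ell.
\end{equation*}

\textbf{Direct Part.} The union bound gives
$\delta\leq M^kp=M^{L+1}2^{-LI_{L+1}(G,P)}$.

\textbf{Converse.} Let $M\geq k$. A member $m$ of a bad set $B$ is
\emph{pivotal} if $B\setminus\{m\}$ is not bad. Any $k$ messages of $B$ with
confusable codewords include every pivotal member, so
\begin{center}
  \emph{a bad set has at most $k$ pivotal members.}
\end{center}
For $T\subseteq[k]$, let $B_T:=T\cup([M]\setminus[k])$. Let $A_T$ be the event
that $B_T$ is bad and every member of $T$ is pivotal in it.

\emph{Step 1: If $C$ occurs, then some $A_T$ occurs.} Indeed, $B_{[k]}=[M]$ is
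then bad, and we may take a minimal $T\subseteq[k]$ for which $B_T$ is bad.

\emph{Step 2: Each $A_T$ is unlikely.} Let $\ell=|T|$. The set $B_T$ has
$M-k+\ell$ members, so there are at least $(M-k+1)^\ell\geq(M/k)^\ell$ ordered
$\ell$-tuples of distinct members. For each tuple, the event that $B_T$ is bad
and all entries of the tuple are pivotal has probability $\Pr(A_T)$, by
symmetry. At most $k^\ell$ of these events occur at once, and none occurs
unless $[M]$ is bad. Hence
\begin{equation}\label{eq:pivot}
  (M/k)^\ell\,\Pr(A_T)\leq k^\ell\,\delta.
\end{equation}

\emph{Step 3: Comparison.} The event $A_T$ is determined by the codewords of
$B_T$. Given these codewords, $C$ has probability $h_T$, because
$X_{k+1},\dots,X_M$ are independent of $X_1,\dots,X_k$. Step~1, the
Cauchy--Schwarz inequality, and \eqref{eq:pivot} now give, in turn,
\begin{equation}\label{eq:chain}
  p\leq\sum_{T\subseteq[k]}\E\big[h_T\mathbf{1}_{A_T}\big]
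  \leq\sum_{T\subseteq[k]}\sqrt{\E[h_T^2]\,\Pr(A_T)}
  \leq p\sqrt{\delta}\,\bigg(1+\sum_{\emptyset\neq T\subseteq[k]}
  \frac{k^{|T|}}{\sqrt{a_{|T|}}}\bigg),
\end{equation}
where the term $1$ comes from $h_\emptyset=p$. Dividing by $p$ yields
\begin{equation}\label{eq:oneshot}
  1\leq\sqrt{\delta}\,\Big(1+\frac{(k+1)^k}{\sqrt a}\Big).
\end{equation}
Apply this to $(W^n,P_n,M_n)$. Since $k$ is fixed, $\delta_n\to0$ forces
$a\to0$, which is \eqref{eq:nec}. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:index}}

Let $\mathcal{X}=\{0,1,*\}$ and $\mathcal{Y}=\{0,1\}$. The inputs $0$ and $1$
are received unchanged, and $*$ produces a uniform bit. Put
$M_n=\lceil2^{n/4}\rceil$. Let $P_n$ give mass $\epsilon_n$ to the word
$(*,\dots,*)$ and spread the remaining mass uniformly over $\{0,1\}^n$, where
$\epsilon_n=0$ for even $n$ and $\epsilon_n=M_n^{-2}$ for odd $n$.

A failure requires the word $(*,\dots,*)$ or a repeated binary word, so
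$\delta_n\leq M_n\epsilon_n+M_n^22^{-n}\to0$. For even $n$, we have
$h_{\{1\}}=2^{-n}=p$ almost surely, so $a_1=M_n$. For odd $n$, we have
$p\geq\epsilon_n$, because $(*,\dots,*)$ is confusable with every word, and so
$a_2=M_n^2p\geq1$. Thus neither $a_1$ nor $a_2$ tends to zero.
\hfill$\square$

\subsection{Proof of Corollary \ref{cor:birthday}}

Let $\pi_j$ be the mass of the $j$th class. Then $p=\sum_j\pi_j^k$, and in
particular $\pi_j\leq p^{1/k}$. For $\ell\in[k]$, the variable $h_{[\ell]}$
equals $\pi_j^{k-\ell}$ if $X_1,\dots,X_\ell$ all lie in class $j$, and it
vanishes if they do not share a class. Therefore
\begin{equation*}
  \E[h_{[\ell]}^2]=\sum_j\pi_j^{2k-\ell}\leq p^{2-\ell/k},
  \qquad\text{so}\qquad
  a_\ell\geq(M_n^kp)^{\ell/k}\geq\min\{1,M_n^kp\}.
\end{equation*}
Hence \eqref{eq:nec} implies \eqref{eq:suff}, and Theorem~\ref{thm:main}
gives both directions. \hfill$\square$

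\subsection{Proof of Corollary \ref{cor:iid}}

We use the notation of Subsection~\ref{subsec:main} for $(W^n,P^n,M_n)$. The
coordinates are independent, so $p=2^{-nkR^*}$. If $R<R^*$, then
$\delta_n\leq M_n^kp\to0$.

Now let $R>r>R^*$, so that $M_n\to\infty$, and put $Q:=\Pr(\,\cdot\mid C)$.
Let $(U_1,\dots,U_k)$ have the distribution $P^k$ conditioned on
confusability. Under $Q$, the $n$ coordinates of $(X_1,\dots,X_k)$ are
independent copies of this vector. The variable $\Lambda_T:=h_T/p$ is the
likelihood ratio of $X_T$ under $Q$ and $\Pr$. By the law of large numbers,
for $|T|=\ell$, the variable $\frac1n\log\Lambda_T$ converges in
$Q$-probability to the relative entropy
\begin{equation*}
  D_\ell:=D\big(P_{U_{[\ell]}}\big\|P^\ell\big)
  =\sum_{j=1}^{\ell}\Big(\E\log\frac1{P(U_1)}-H(U_j\mid U_1,\dots,U_{j-1})\Big).
\end{equation*}
The summands are nondecreasing in $j$, since the $U_j$ are exchangeable and
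conditioning does not increase entropy. (This is the usual argument for Han's
inequality \cite{Han}.) As $D_k=kR^*$, it follows that $D_\ell\leq\ell R^*$.
For $|T|=\ell\geq1$, inequality \eqref{eq:pivot} therefore gives
\begin{equation*}
  \E\big[\Lambda_T\mathbf{1}_{A_T}\big]
  \leq Q\big\{\Lambda_T>2^{n\ell r}\big\}
  +2^{n\ell r}\big(k^2/M_n\big)^\ell\longrightarrow0.
\end{equation*}
The first inequality in \eqref{eq:chain} now reads
$1\leq\Pr(A_\emptyset)+o(1)\leq\delta_n+o(1)$. \hfill$\square$

\section{Conclusion}

The converse of \cite{NELK} follows from the fact that a failing codebook has
at most $L+1$ pivotal messages. In this proof, the index $\ell$ counts the
messages that survive deletion, and the factor $M^\ell$ reflects the number of
positions they could have occupied. The finite-blocklength bound
\eqref{eq:oneshot} has the same order as the second moment bound when $a$ is
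small, which is the regime of Theorem~\ref{thm:main}. It also shows that
$\delta\to1$ as $a\to\infty$, although there it gives $1-\delta=O(a^{-1/2})$
where the second moment gives $O(a^{-1})$.

\begin{thebibliography}{9}

\bibitem{NELK}
P.~Noorzad, M.~Effros, M.~Langberg, and V.~Kostina, ``The birthday problem and
zero-error list codes,'' arXiv:1802.04719, 2018. Journal version in
\emph{IEEE Trans. Inf. Theory}, 2021.

\bibitem{JLR}
S.~Janson, T.~{\L}uczak, and A.~Ruci\'nski, \emph{Random Graphs}. New York:
Wiley, 2000.

\bibitem{ParkPham}
J.~Park and H.~T. Pham, ``A proof of the Kahn--Kalai conjecture,''
\emph{J. Amer. Math. Soc.}, vol.~37, pp.~235--243, 2024. arXiv:2203.17207.

\bibitem{ALWZ}
R.~Alweiss, S.~Lovett, K.~Wu, and J.~Zhang, ``Improved bounds for the
sunflower lemma,'' \emph{Ann. of Math.}, vol.~194, no.~3, pp.~795--815, 2021.

\bibitem{FKNP}
K.~Frankston, J.~Kahn, B.~Narayanan, and J.~Park, ``Thresholds versus
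fractional expectation-thresholds,'' \emph{Ann. of Math.}, vol.~194, no.~2,
pp.~475--495, 2021.

\bibitem{Ortega}
M.~Ortega, ``On the Campos--Samotij--Cheng conjecture,'' arXiv:2612.46948.

\bibitem{Nisan}
N.~Nisan, ``CREW PRAMs and decision trees,'' \emph{SIAM J. Comput.}, vol.~20,
no.~6, pp.~999--1007, 1991.

\bibitem{GMRSW}
V.~Guruswami, J.~Mosheiff, N.~Resch, S.~Silas, and M.~Wootters, ``Threshold
rates for properties of random codes,'' arXiv:2009.04553, 2020.

\bibitem{Han}
T.~S. Han, ``Nonnegative entropy measures of multivariate symmetric
correlations,'' \emph{Inf. Control}, vol.~36, no.~2, pp.~133--156, 1978.

\end{thebibliography}

\end{document}
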